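# FUNCTIONAL VS. ARCHITECTURAL SIZE OF ReLU NETWORKS

Claude

*Autonomous unpublished manuscript*

How many units of a ReLU network can be saved by rewriting it in another architecture? We allow the replacement any depth, any skip connections and any weights. For every architecture with non-increasing widths, $N$ hidden units, first hidden width $d_1$ and mean hidden width $w$, we construct an open set of networks whose replacements need at least $N-d_1-12Nw^{-1/4}$ units. For constant width this is $(1-o(1))N$ as width and depth both grow, which is asymptotically optimal. At fixed depth and large non-increasing widths, the bound $N-d_1-o(N)$ also holds with high probability under Gaussian initialisation, on a ball of the usual input radius. For arbitrary architectures we prove a weaker bound, which is still linear in $N$ for large constant hidden width and a single input. The proofs count linearly independent products of parameter derivatives, and relate this count to the crossings between folds.

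## 1 INTRODUCTION

Neural networks are widely believed to be larger than the functions they compute require. Identifiability theorems put limits on this belief. Phuong & Lampert (2020) showed that every architecture with non-increasing hidden widths of at least two, and an input at least as wide, contains a ReLU network whose function determines its weights up to permutation and scaling. Their theorem compares this network with others that have the same architecture and are *general*, meaning free of certain degeneracies.

We ask how much remains when both restrictions on the competing network are removed. The weights and the depth are then no longer determined, but one can still ask whether the original number of units is needed. Counting folds does not answer this, because a degenerate network can use one unit to produce different folds in different places. For instance, on an interval, any $n$ units in one hidden layer can be replaced by $O(\sqrt n)$ units in two (Daubechies et al., 2022).

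Specifically, consider networks $h_\theta:\mathcal Z\to\mathbb R$ on a nonempty open set $\mathcal Z\subseteq\mathbb R^{d_0}$, with hidden widths $d_1,\dots,d_H$ and $N=d_1+\dots+d_H$ hidden units. A *circuit* is any acyclic arrangement of ReLU units. The *functional size* $\nu(h_\theta)$ is the least $G$ such that $h_\theta$ is a pointwise limit on $\mathcal Z$ of circuits with $G$ units. Clearly $\nu(h_\theta)\le N$, and a lower bound on $\nu$ applies in particular to exact representations.

Our main result is that, in deep and wide architectures of the kind Phuong and Lampert consider, almost no saving is possible in the worst case.

**Theorem 1.** *Let $d_0\ge d_1\ge\dots\ge d_H$ and $w=N/H$. There is a nonempty open set of parameters $\theta$ for which*
$$\nu(h_\theta)\ \ge\ N-d_1-12\,N w^{-1/4}.$$

The bound is $(1-o(1))N$ whenever $w\to\infty$ and $d_1=o(N)$. A similar bound holds for typical networks at initialisation.

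**Theorem 2.** *Fix $H$, $s>0$ and $\epsilon>0$. Let $d_0\ge d_1\ge\dots\ge d_H$, and let $\mathcal Z$ contain the open ball of radius $\sqrt{d_0}$ about the origin. Draw all parameters independently, the weights of layer $l$ from $\mathcal N(0,2/d_{l-1})$ and the biases from $\mathcal N(0,s^2)$. Then*
$$\nu(h_\theta)\ \ge\ N-d_1-\epsilon N$$
*outside an event whose probability tends to zero as $d_H\to\infty$.*

The third result makes no assumption on the widths or on the input dimension.

**Theorem 3.** *In any architecture, choose $k\ge1$ disjoint pairs of adjacent hidden layers, and let $\Gamma$ be the geometric mean of their $2k$ widths. There is a nonempty open set of parameters $\theta$ for which*
$$\nu(h_\theta)\ \ge\ k\Gamma/e-k-1.$$

For constant hidden width, this is $(\frac1{2e}-o(1))N$ as width and depth grow, even if $d_0=1$.

The proofs start from backpropagation: the derivative of a circuit with respect to a weight is a forward value times a backward value. If small circuits could reproduce an open set of networks, the parameter gradients of those networks would be bilinear in two short vectors. Products of many gradient coordinates would then satisfy many linear relations. We show that suitable networks have too few such relations.

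Sections 3 to 5 introduce the tools, and Section 6 derives the theorems from them. All lemmas are proved in the Appendix.

## 2 RELATED WORK

For generic tanh networks, the function determines the architecture as well as the weights (Fefferman, 1994). For ReLU networks, the results of Phuong & Lampert (2020) and Rolnick & Kording (2020) were extended by Grigsby et al. (2023) and Grillo & Montúfar (2026). The last of these papers finds open sets of identifiable parameters whenever the input and hidden widths are at least two. It allows arbitrary competitors of the same architecture, and also rules out generic competitors of smaller depth for most architectures. Dereich & Kassing (2022) determine minimal representations among networks with one hidden layer. Once degenerate competitors are admitted, depth can be reduced drastically (Arora et al., 2018; Brunck et al., 2026).

Two standard arguments bound the size of unrestricted competitors. The first counts parameters. A circuit with $G$ units has about $G^2/2$ weights between its units. Together with the dimension formula of Grillo & Montúfar (2026), this gives roughly $G\ge n\sqrt{2(H-1)}$ for $H$ hidden layers of width $n$. Theorems 1 and 2 replace this by roughly $n(H-1)$, an improvement from four hidden layers on.

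The second argument counts linear regions, of which a circuit has at most $2^G$. For deep networks, the constructions of Montúfar et al. (2014) and Serra et al. (2018) give about $2N/3$ in this way, provided the input dimension is proportional to the width. For fixed input dimension, region counting cannot give more than $O(H\log n)$. In that setting both arguments give $o(N)$ as width and depth grow, while Theorem 3 is linear in $N$.

Our technique has several sources. Measuring complexity by the dimension of a space of products is an idea of Shoup & Smolensky (1997) from arithmetic complexity; see also Raz (2010). We apply it to parameter gradients, where the case of a single factor is the functional dimension of Grigsby et al. (2022). Zigzag networks go back to Montúfar et al. (2014) and Telgarsky (2016), and units reserved for copying and summing appear in Daubechies et al. (2022). For random networks we use the sign symmetry of Hanin & Nica (2020) and a count of sign changes in the style of Allen-Zhu et al. (2019).

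## 3 ReLU NETWORKS AND CIRCUITS

Let $\sigma(t)=\max\{0,t\}$, applied coordinate-wise to vectors.

**ReLU network.** The parameters are $\theta=(W_1,b_1,\dots,W_{H+1},b_{H+1})$, and the output is scalar. The pre-activations and the output are
$$y_1=W_1z+b_1,\qquad y_{l+1}=W_{l+1}\sigma(y_l)+b_{l+1},\qquad h_\theta=y_{H+1}.$$
We write $y_u$ for the pre-activation of a hidden unit $u=(l,i)$, and call its zero set the *fold* of $u$. An input is *regular* if it lies on no fold. The *activation pattern* $I$ of an input has $I_u=1$ if $y_u>0$ and $I_u=0$ otherwise. We write $I_l$ for the corresponding diagonal matrix of layer $l$.

**Forward and backward values.** At a regular input, put $a_u=\sigma(y_u)$ and $\beta_u=\partial h_\theta/\partial b_u$. For $2\le l\le H$, the chain rule gives
$$\frac{\partial h_\theta}{\partial W_l[j,i]}=\beta_{l,j}\,a_{l-1,i}.\tag{1}$$

**Circuit.** A circuit of size $G$ is a sequence of $G$ units. Each applies $\sigma$ to an affine function of the input and of all earlier units. The output is an affine function of the input and of all units. This includes every feed-forward or residual network with at most $G$ ReLU units.

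**Restriction.** Substituting an injective affine map $z=z_0+Ax$, with $x\in\mathbb R^m$, gives a network with the same hidden widths and input dimension $m$. On any domain that is mapped into $\mathcal Z$, its functional size is at most $\nu(h_\theta)$. Its parameters are a surjective linear function of $\theta$. To prove a lower bound on a nonempty open set of parameters, we may therefore replace $d_0$ by any $1\le m\le d_0$, and $\mathcal Z$ by $(0,1)^m$.

## 4 PRODUCT RANK

This section introduces the quantity by which we compare networks with circuits.

**Product rank.** Regard each coordinate of $\nabla_\theta h_\theta(z)$ as a function on the regular inputs in $\mathcal Z$. The *product rank* $\rho_k(\theta)$ is the dimension of the span of all products of $k$ such functions, with repetition allowed. Equivalently, it is the dimension of the span of the tensors $(\nabla_\theta h_\theta(z))^{\otimes k}$.

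The definition refers only to the network's own architecture. Nevertheless, it constrains all circuits.

**Lemma 1.** *(a) For every $\theta_0$ and $k$, there are an open neighbourhood $U$ of $\theta_0$ and a relatively closed null set $E\subset U$ such that*
$$\rho_k(\theta_0)\le\binom{\nu(h_\theta)+d_0+k}{k}^{2}\qquad\text{for all }\theta\in U\setminus E.\tag{2}$$
*(b) For almost every $\theta$, inequality (2) holds with $\theta_0=\theta$ for all $k$.*

Taking $k=1$ amounts to counting parameters. We will instead take many factors from every weight matrix. The next lemma converts the resulting count into a bound on size.

**Lemma 2.** *Let $0<\tau<1$ and $\kappa\ge1$, and let $M$ be a positive integer. Given at most $H$ numbers $v_l\ge0$, put $V=\sum v_l$, $k_l=\lfloor\tau v_l\rfloor$ and $k=\sum k_l$. If*
$$\prod_l\frac{v_l^{k_l}}{k_l!}\le\kappa\binom{M+k-1}{k},$$
*then*
$$M\ge(1-\tau)V-2\sqrt{HV/\tau}-\tau^{-1}\log\kappa .$$

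## 5 ZIGZAGS AND CROSSINGS

We give two ways to show that the product rank is large. One is an explicit construction, and the other uses the intersections of folds.

**Zigzag.** For an integer $p\ge1$, let
$$\Lambda_p(t)=\sum_{i=0}^{p-1}c_i\,\sigma(t-i/p),\qquad c_0=p,\qquad c_i=2p(-1)^i\quad(i\ge1).$$
*Branch $i$* is the interval $(i/p,(i+1)/p)$. It is mapped affinely onto $(0,1)$, with slope $(-1)^ip$.

**Channel.** A channel of length $D$ takes $t_1\in(0,1)$ and computes $t_{l+1}=\Lambda_p(t_l)$ for $l\le D$, using $p$ units per layer. If $t_{D+1}$ is added to the output of the network, the units of the channel have
$$a_{l,i}=\sigma(t_l-i/p),\qquad \beta_{l,i}=c_i\,\mathbb 1[t_l>i/p]\,\pi_l,\qquad \pi_l=\prod_{j=l+1}^{D}\Lambda_p'(t_j)\neq0.\tag{3}$$
A *word* is a product, possibly empty, of factors $a_{l,i}$ and $\beta_{l,i}$ with $i\ge1$, no two of which come from equal or adjacent layers.

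**Lemma 3.** *If $p\ge3$, the words of a channel are linearly independent functions of its regular inputs.*

Phuong and Lampert recover the order of the layers from pairs of folds that meet. For our purposes the relevant information is which larger sets of folds meet.

**Crossing.** Fix $r\le d_0$ and declare $r+1$ units of each hidden layer *reserved*. A set $T$ of unreserved hidden units is a *crossing* if their folds have a common point in $\mathcal Z$ at which every reserved unit has positive pre-activation.

**Selection.** Fix integers $k_2,\dots,k_H\ge0$ with sum $k$. A *selection* is a pair $(A,B)$ of disjoint sets of $k$ unreserved units each, such that for every $l$ the set $A$ has $k_l$ units in layer $l-1$ and the set $B$ has $k_l$ units in layer $l$.

**Lemma 4.** *Suppose $2k\le r$. For almost every $\theta$, the product rank $\rho_k(\theta)$ is at least the number of selections $(A,B)$ for which $A\cup B$ is a crossing.*

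In a wide random network, most small sets of units are crossings. This follows from the next lemma, by prescribing the value $0$ on $T$ and the value $1$ on the reserved units.

**Lemma 5.** *Fix $H$, $K$, $s>0$ and $\epsilon>0$. Let $d_0\ge\epsilon d_1$ and $d_1\ge\dots\ge d_H$, and draw $\theta$ as in Theorem 2. Let $S$ be a set of at most $K$ hidden units, and let $y^*\in\{0,1\}^S$. The probability that some $z$ with $\|z\|<\sqrt{d_0}$ satisfies $y_u(z)=y^*_u$ for all $u\in S$ tends to one as $d_H\to\infty$, uniformly in $S$, $y^*$ and the other widths.*

## 6 MAIN RESULTS

**Main proof idea.** Choose $k_l$ forward values from layer $l-1$ and $k_l$ backward values from layer $l$, for each $l\ge2$. By (1), their product is a product of $k=\sum k_l$ gradient coordinates. If $k_l$ is large and proportional to $d_l$, there are roughly $(e(N-d_1)/k)^{2k}$ such products or more. Lemmas 3 to 5 show that enough of them are independent. For small input dimension, Lemma 1 allows only about $(e\nu/k)^{2k}$ independent products. The two expressions have the same form, so no constant factor is lost.

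**Proof of Theorem 1.** We prove a more flexible estimate. Let $p\ge3$ and $q\ge1$ be integers, and assume only that $d_1\ge\dots\ge d_H$ and $d_0\ge d_1/p$. We claim that on a nonempty open set of parameters,
$$\nu(h_\theta)\ge N-d_1-N\left(\frac2p+\frac7q+\frac pw+2\sqrt{\frac{pq}{w}}\right).\tag{4}$$

*The network.* Put $m_l=\lfloor(d_l-1)/p\rfloor\ge d_l/p-1$ and $m=m_1\le d_0$. If $m=0$, then $w\le p$ and (4) is trivial. Otherwise restrict to the domain $(0,1)^m$.

Let $\theta_0$ run one channel on each input coordinate, with channel $c$ occupying exactly the layers $l$ for which $c\le m_l$. One further unit per layer is an accumulator. It has value $1$ in the first layer. In layer $l+1$ it adds to its previous value the outputs of the channels that end in layer $l$. The network outputs the last accumulator plus the outputs of the remaining channels. All unused units have zero weights and bias $-1$.

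The output is thus one plus the sum of the channel outputs, so (3) holds in each channel. The regular inputs form a Cartesian product over the channels. By Lemma 3, the products consisting of one word from each channel are linearly independent.

*Counting products.* For $2\le l\le H$, put
$$\tau=\frac1{pq},\qquad v_l=\max\Big\{0,\ \Big(1-\frac1p-\frac6q\Big)d_l-p\Big\},\qquad k_l=\lfloor\tau v_l\rfloor.$$
The $k_l$ are non-increasing, and $k_l\le d_l/(pq)$. Let $k$ be their sum.

For $l=H,H-1,\dots,2$ in turn, choose $k_l$ factors $a_{l-1,i}$ and $k_l$ factors $\beta_{l,i}$, all with $i\ge1$. Take them from $2k_l$ distinct channels among the first $m_l$, avoiding the channels used at steps $l+1$ and $l+2$. At most $6k_l$ channels are unavailable at any moment. When $k_l\ge1$, each factor therefore has at least
$$(m_l-6k_l)(p-1)\ \ge\ d_l\Big(1-\frac6q\Big)\Big(1-\frac1p\Big)-p\ \ge\ v_l$$
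possible choices.

Two factors in the same channel come from steps at least three apart, and hence from layers at least two apart. So the factors in each channel form a word. These words determine the chosen sets of factors. By (1), the whole product is a product of $k$ gradient coordinates. Dividing by the number of orderings gives
$$\rho_k(\theta_0)\ge\prod_{l=2}^H\left(\frac{v_l^{k_l}}{k_l!}\right)^2.$$

*The size bound.* By Lemma 1(a), the hypothesis of Lemma 2 holds on a nonempty open set of parameters, with $\kappa=1$ and $M=\nu(h_\theta)+m+1$. We have $m\le N/p$ and
$$N\ \ge\ V\ \ge\ N-d_1-\frac Np-\frac{6N}q-p(H-1).$$
Consequently
$$\nu(h_\theta)\ge N-d_1-\frac{2N}p-\frac{6N}q-\frac N{pq}-pH-2\sqrt{pqHN}.$$
Since $H=N/w$, this implies (4).

The theorem is trivial unless $w^{1/4}\ge12$. In that case take $p=q=\lceil w^{1/4}\rceil\le\frac{13}{12}w^{1/4}$. The bracket in (4) is then at most $(9+\frac1{100}+\frac{13}6)w^{-1/4}<12w^{-1/4}$. $\square$

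**Proof of Theorem 2.** We may assume $\epsilon<1$. Let $m=\lceil\epsilon d_1\rceil\le d_0$, and restrict to the inputs $z=\sqrt{d_0/m}\,(x,0)$ with $x\in\mathbb R^m$ and $\|x\|<\sqrt m$. The restricted network has the distribution in Lemma 5, with input dimension $m$. This distribution has a density, so Lemmas 1(b) and 4 apply almost surely.

Fix an integer $\lambda$ with $2\sqrt{H/\lambda}+1/\lambda\le\epsilon$. For large $d_H$, put
$$r=2\lambda,\qquad\tau=\lambda/N,\qquad v_l=d_l-2r-1,\qquad k_l=\lfloor\tau v_l\rfloor\qquad(2\le l\le H).$$
Then $k=\sum k_l\le\lambda$, so $2k\le r\le m$. Reserve the first $r+1$ units of each hidden layer. Choosing units one at a time shows that there are at least $\prod_l(v_l^{k_l}/k_l!)^2$ selections.

Apply Lemma 5 with $K=r+(r+1)H$. Each selection gives a crossing with probability $1-o(1)$, uniformly. By Markov's inequality, with probability $1-o(1)$ at least a quarter of the selections do. On this event, Lemmas 4 and 1(b) give
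$$\prod_l\frac{v_l^{k_l}}{k_l!}\le2\binom{\nu(h_\theta)+m+k}{k}.$$
Here $V=N-d_1-O(1)$ and $V\le N$. Lemma 2 yields
$$\nu(h_\theta)+m+1\ \ge\ V-\lambda-2N\sqrt{H/\lambda}-N/\lambda\ \ge\ N-d_1-\epsilon N-O(1).$$
Thus $\nu(h_\theta)\ge N-d_1-3\epsilon N$ for large $d_H$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. $\square$

**Proof of Theorem 3.** Restrict to $(0,1)$, and let $\theta_0$ compute $t_{l+1}=\Lambda_{d_l}(t_l)$ with output $t_{H+1}$. Every branch is mapped onto $(0,1)$. For each tuple $\mathbf i=(i_1,\dots,i_H)$ with $0\le i_l<d_l$, there is therefore a regular input $z_{\mathbf i}$ at which every $t_l$ lies in branch $i_l$. As in (3), each of $a_{l,j}$ and $\beta_{l,j}$ is nonzero at $z_{\mathbf i}$ exactly when $j\le i_l$.

Write the chosen pairs of layers as $\{l-1,l\}$ for $l\in\mathcal K$. There are $\Gamma^{2k}$ tuples that vanish outside these layers. For each such tuple $\mathbf j$, put
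$$P_{\mathbf j}=\prod_{l\in\mathcal K}\beta_{l,j_l}\,a_{l-1,j_{l-1}}.$$
Among these tuples, $P_{\mathbf j}(z_{\mathbf i})\ne0$ exactly when $\mathbf j\le\mathbf i$ coordinate-wise. In lexicographic order, the matrix of these values is triangular with nonzero diagonal. Hence $\rho_k(\theta_0)\ge\Gamma^{2k}$ by (1). Lemma 1(a) gives, on a nonempty open set,
$$\Gamma^k\le\binom{\nu(h_\theta)+k+1}{k}\le\left(\frac{e(\nu(h_\theta)+k+1)}{k}\right)^k.\qquad\square$$

**Discussion of assumptions.** Some condition on the widths is necessary in Theorem 1. Daubechies et al. (2022) prove that, for $W\ge8$, every continuous piece-wise linear function on $[0,1]$ with at most $(W-2)\lfloor(W-2)/6\rfloor$ breakpoints is computed by two hidden layers of width $W$. Take $d_0=1$, a bounded domain, and the hidden widths $(n,1)$ repeated $k$ times. Applying their result to each wide layer gives $\nu(h_\theta)=O(k\sqrt n)$ for every $\theta$, although $N=k(n+1)$. Theorem 3 gives $k(\sqrt n/e-1)-1$ on an open set. For large $n$, the worst-case functional size of this architecture is therefore $\Theta(k\sqrt n)$, and Theorem 3 has the right order here too.

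The condition $d_0\ge d_1$ matters much less. For constant hidden width $n\ge9$, put $\mu=\min\{d_0,\sqrt n\}$ and apply (4) with $p=\lceil n/\mu\rceil$ and $q=\lceil\mu^{1/3}\rceil$. On a nonempty open set,
$$\nu(h_\theta)\ge\big(1-1/H-O(\mu^{-1/3})\big)N.$$
So the worst-case functional size is $(1-o(1))N$ whenever the input dimension, width and depth all tend to infinity, at any relative rates.

## 7 DISCUSSION & FUTURE WORK

In deep, wide architectures with non-increasing widths and no dominant first layer, there are open sets of networks that need almost all of their units, whatever architecture is used to rewrite them. Gaussian networks behave in the same way when the widths are large relative to the depth. Three questions remain open.

- Our bounds lose the term $d_1$, because (1) pairs adjacent layers and $H$ layers form only $H-1$ pairs. We do not know whether the worst-case functional size is exactly $N$ for large non-increasing widths.
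- A lower bound on $\nu$ implies a positive uniform distance from all smaller circuits, but our proof does not quantify this distance. Compression with a fixed error tolerance is not excluded.
- Theorem 2 concerns initialisation at fixed depth. Lemma 4 does not depend on how the weights are sampled, apart from a null set, so it would be useful to know how many crossings trained networks have.

## A APPENDIX

| Statement | Proof |
|---|---|
| Lemmas 1 and 2 | Section A.1 |
| Lemmas 3 and 4 | Section A.2 |
| Lemma 5 | Section A.3 |

### A.1 PRODUCT RANK

We use the following standard facts about semialgebraic sets (van den Dries, 1998).

1. Closures and projections of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior is null.
2. A semialgebraic family of nonempty sets has a semialgebraic choice function. A semialgebraic map on an open set is $C^1$ outside a relatively closed semialgebraic set with empty interior.
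3. Let $Q$ be a nonempty open box. If finitely many semialgebraic sets cover $Q\times(0,\epsilon_0)$, one of them contains $Q'\times(0,\epsilon_1)$ for some nonempty open box $Q'\subseteq Q$ and some $0<\epsilon_1\le\epsilon_0$.

Fact 3 follows from cell decomposition. Above an open cell of $Q$, the lowest cell of the cylinder is a band $0<\epsilon<\xi(\theta)$ with $\xi$ continuous, and $\xi$ has a positive minimum on a closed box inside that cell. We refer to an application of Fact 3 as *shrinking*.

**Proof of Lemma 1.** (a) The case $k=0$ is trivial. For $k\ge1$, let $G\ge0$ be the largest integer with $\binom{G+d_0+k}{k}^2<\rho_k(\theta_0)$. If there is none, there is nothing to prove. Otherwise we must show that $\nu(h_\theta)>G$ on a set $U\setminus E$ as described.

Choose a set $X\subset\mathcal Z$ of $\rho_k(\theta_0)$ regular inputs such that the vectors $\gamma_x=\nabla_\theta h_{\theta_0}(x)$, $x\in X$, have linearly independent $k$-th tensor powers. Choose $\delta>0$ so that this independence survives any change of at most $2\delta$ in each coordinate of each $\gamma_x$. Let $U$ be an open ball about $\theta_0$ on which every $x\in X$ stays regular and $\|\nabla_\theta h_\theta(x)-\gamma_x\|_\infty\le\delta$.

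Write $F_\eta$ for the circuit of size $G$ with weights and biases $\eta$. Let $E$ consist of those $\theta\in U$ for which $(h_\theta(x))_{x\in X}$ lies in the closure of $\{(F_\eta(x))_{x\in X}\}_\eta$. This set is semialgebraic and relatively closed, and it contains every $\theta\in U$ with $\nu(h_\theta)\le G$. It suffices to show that it has empty interior.

Suppose $E$ contains an open box $Q$. By Fact 2, there is a semialgebraic map $\eta(\theta,\epsilon)$ on $Q\times(0,1)$ with
$$|F_{\eta(\theta,\epsilon)}(x)-h_\theta(x)|<\epsilon\qquad(x\in X).\tag{5}$$
After shrinking, we may assume that $\eta$ is $C^1$. We may also assume that, for each $x\in X$, the set of circuit units with positive pre-activation does not depend on $(\theta,\epsilon)$.

Let $\Phi_x(\eta)$ be the polynomial obtained by replacing $\sigma$ with the identity at these units and with zero at all others. Then $F_{\eta(\theta,\epsilon)}(x)=\Phi_x(\eta(\theta,\epsilon))$ on the whole box. This holds even if some pre-activations of the circuit vanish identically.

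Index the entries of $\eta$ as $\eta_{ji}$. The source $i$ is the constant $1$, an input coordinate or a unit. The target $j$ is a unit or the output. By the chain rule,
$$\partial\Phi_x/\partial\eta_{ji}=\tilde\beta_j(x)\,\tilde a_i(x),$$
where $\tilde a(x)\in\mathbb R^{G+d_0+1}$ lists the values of the sources, and $\tilde\beta(x)\in\mathbb R^{G+1}$ lists the derivatives of $\Phi_x$ with respect to the biases of the targets. At any fixed $(\theta,\epsilon)$, it follows that
$$\nabla_\theta\big[F_{\eta(\theta,\epsilon)}(x)\big]=\sum_{j,i}\tilde\beta_j(x)\,\tilde a_i(x)\,\nabla_\theta\eta_{ji}(\theta,\epsilon).\tag{6}$$

The vectors $\nabla_\theta\eta_{ji}$ do not depend on $x$. The $k$-th tensor powers of the vectors (6) are therefore the images of $\tilde a(x)^{\otimes k}\otimes\tilde\beta(x)^{\otimes k}$ under a single linear map. Symmetric $k$-tensors on $\mathbb R^M$ form a space of dimension $\binom{M+k-1}{k}$. Hence these powers span a space of dimension at most
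$$\binom{G+d_0+k}{k}\binom{G+k}{k}<|X|,$$
and they are linearly dependent.

By the choice of $\delta$ and $U$, at every $(\theta,\epsilon)$ there are an input $x\in X$ and a coordinate $i$ with
$$\left|\frac{\partial}{\partial\theta_i}\big[F_{\eta(\theta,\epsilon)}(x)-h_\theta(x)\big]\right|>\delta.$$
Shrink again, so that $x$, $i$ and the sign of this derivative are fixed on $Q'\times(0,\epsilon_1)$. Integrate along a segment in $Q'$ of length $\ell>0$ in direction $i$. With (5), this gives $\delta\ell\le2\epsilon$ for every $\epsilon\in(0,\epsilon_1)$, which is impossible.

(b) Fix integers $k$ and $\rho$. The neighbourhoods from (a), centred at the points of $\{\theta:\rho_k(\theta)=\rho\}$, cover this set, and countably many of them suffice. Discard their exceptional sets, for all $k$ and $\rho$. $\square$

**Proof of Lemma 2.** We first show that for $x\ge0$ and $j=\lfloor x\rfloor$,
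$$x^j/j!\ge\exp(x-2\sqrt x).\tag{7}$$
For $x<1$ the left side equals one. For $x\ge1$, the inequality $j!\le e\sqrt j\,(j/e)^j$ gives $x^j/j!\ge\exp(x-2-\log\sqrt x)$. Then (7) follows from $\log\sqrt x\le\sqrt x-1$ and $1\le\sqrt x$.

The binomial series gives
$$\binom{M+k-1}{k}\tau^k\le(1-\tau)^{-M}\le\exp\Big(\frac{M\tau}{1-\tau}\Big).$$
Multiply the hypothesis by $\tau^k$, apply (7) with $x=\tau v_l$, and take logarithms:
$$\tau V-2\sum_l\sqrt{\tau v_l}\ \le\ \log\kappa+\frac{M\tau}{1-\tau}.$$
Since $\sum_l\sqrt{v_l}\le\sqrt{HV}$, the lemma follows. $\square$

### A.2 ZIGZAGS AND CROSSINGS

**Proof of Lemma 3.** Call a value of $t_l\in(0,1)$ regular if none of $t_l,\dots,t_D$ is a multiple of $1/p$. We show by downward induction that the words using only layers $l,\dots,D$ are independent as functions of the regular values of $t_l$. For $l>D$ there is only the empty word.

For $l\le D$, a linear relation among these words can be written as
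$$\varphi+\sum_{i=1}^{p-1}\big(a_{l,i}\,\varphi_i+\beta_{l,i}\,\psi_i\big)=0.$$
Here $\varphi$ is a combination of words in layers $\ge l+1$, and $\varphi_i,\psi_i$ are combinations of words in layers $\ge l+2$. By induction, it suffices to show that all these functions vanish.

When $t_l$ lies in branch $0$, the sum is zero and $t_{l+1}$ takes every regular value. So $\varphi=0$. Suppose next that $\varphi_j=\psi_j=0$ for all $1\le j<i$. On branch $i$, the relation becomes
$$(t_l-i/p)\,\varphi_i+c_i\pi_l\,\psi_i=0.\tag{8}$$

If $l=D$, then $\varphi_i$, $\psi_i$ and $\pi_l$ are constants while $t_l$ varies, so $\varphi_i=\psi_i=0$.

If $l<D$, fix a regular value of $t_{l+2}$, which fixes $\varphi_i$ and $\psi_i$. This value has one preimage $t_{l+1}$ in branch $0$ and another in branch $2$. The two branches have the same slope, so both preimages give the same $\pi_l$. They correspond to different values of $t_l$ in branch $i$. Subtracting the two instances of (8) gives $\varphi_i=0$, and then $\psi_i=0$. $\square$

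**Proof of Lemma 4.** For any pattern $I$, let $h^I_\theta$ be the *formal network* obtained by replacing $\sigma$ in layer $l$ with multiplication by $I_l$. It is a polynomial in $(\theta,z)$, defined whether or not $I$ occurs for $\theta$.

*Step 1: a crossing yields a cube of patterns.* Fix a pattern $I$ and a set $T'$ of hidden units. The formal pre-activations of $T'$ form an affine map $z\mapsto Jz+c$. The matrix $J$ depends only on the weights. For fixed weights, $c$ is a surjective linear function of the biases, because its dependence on the biases of $T'$ is unitriangular. If $J$ is not surjective, then $c$ lies in its range only for a null set of biases. Thus, for almost every $\theta$ and all $I$ and $T'$, this affine map is surjective whenever it has a zero.

Take such a $\theta$, and let $z_0$ witness that $T$ is a crossing. Let $T'\supseteq T$ be the set of all hidden units whose pre-activation vanishes at $z_0$, and let $I$ be the pattern at $z_0$. Then $Jz_0+c=0$, so $J$ is surjective. Near $z_0$, the units outside $T'$ keep their signs. The true pre-activations therefore satisfy
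$$y_u(z)=(Jz+c)_u+\sum_{u'}\omega_{uu'}\,\sigma(y_{u'}(z))\qquad(u\in T'),$$
where the $\omega_{uu'}$ are constants and $u'$ runs over the units of $T'$ in layers before $u$.

This system is triangular and $J$ is surjective, so every sufficiently small vector $(y_u)_{u\in T'}$ is attained near $z_0$. Choose negative values on $T'\setminus T$ and nonzero values of arbitrary sign on $T$. We obtain $2^{|T|}$ patterns that agree outside $T$ and take all possible values on $T$. Each occurs at a regular input in $\mathcal Z$ and has all reserved units active. We call these patterns the *cube* of $T$.

*Step 2: the parameters may be replaced.* For a set $\mathcal I$ of patterns, consider the products of $k$ coordinates of $\nabla_\theta h^I_\theta(z)$ as functions of $(I,z)\in\mathcal I\times\mathbb R^{d_0}$. Let $\rho(\theta,\mathcal I)$ be the dimension of their span. Expanding in monomials of $z$ shows that it is the rank of a matrix whose entries are polynomials in $\theta$. There are finitely many sets $\mathcal I$. For almost every $\theta$, we therefore have $\rho(\theta,\mathcal I)\ge\rho(\theta^*,\mathcal I)$ for all $\mathcal I$ and all $\theta^*$.

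Now let $\mathcal I$ be the set of patterns that occur for $\theta$ at regular inputs in $\mathcal Z$ and have all reserved units active. Each of them occurs on a nonempty open set, and a polynomial that vanishes on such a set vanishes identically. Hence
$$\rho_k(\theta)\ge\rho(\theta,\mathcal I)\ge\rho(\theta^*,\mathcal I)\qquad\text{for every }\theta^*.$$

*Step 3: choice of $\theta^*$.* Let $r$ of the reserved units in each layer copy $z_1,\dots,z_r$ from the preceding layer. Give each unreserved unit $u$ the formal pre-activation $\ell_u(z)$, read from these copies or from the input. Here the $\ell_u$ are linear forms in $z_1,\dots,z_r$, chosen so that every set of at most $r$ of them is independent.

The last reserved unit of each layer is an accumulator. Every unreserved unit and every accumulator feeds with weight one into the next accumulator, or into the output if it is in layer $H$. All remaining parameters are zero.

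For $I\in\mathcal I$, the formal forward and backward values of an unreserved unit are $a_u=I_u\ell_u(z)$ and $\beta_u=I_u$. By (1), each selection gives a product of $k$ gradient coordinates, namely
$$P_{A,B}(I,z)=\prod_{u\in A\cup B}I_u\ \prod_{u\in A}\ell_u(z).$$

Suppose that $\sum\alpha_{A,B}P_{A,B}=0$, where the sum runs over the selections whose union is a crossing. Fix one such union $T$, and take the alternating sum of the relation over the cube of $T$. All unions have $2k$ elements. If $A\cup B\ne T$, then $P_{A,B}$ does not depend on some $I_u$ with $u\in T$, so its alternating sum is zero. What remains is
$$\sum_{A\cup B=T}\alpha_{A,B}\prod_{u\in A}\ell_u(z)=0.$$
Since $2k\le r$, the forms $\ell_u$ with $u\in T$ are independent, and these products are distinct monomials in them. All the coefficients therefore vanish. As $T$ was arbitrary, the $P_{A,B}$ in the relation are independent. $\square$

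### A.3 RANDOM NETWORKS

**Proof of Lemma 5.** We argue along an arbitrary sequence of admissible widths, sets $S$ and vectors $y^*$ with $d_H\to\infty$, which gives the uniformity. All widths, including $d_0$, tend to infinity. We write $O_P$ for bounds in probability, and $I_l$ for the pattern of layer $l$ at the input $0$.

*Step 1: basic estimates.* A $d\times d'$ standard Gaussian matrix has expected operator norm at most $\sqrt d+\sqrt{d'}$, so $\|W_l\|=O_P(1)$. Symmetry and induction give $\mathbb E\,y_{l,i}(0)^2=ls^2$, so the vector $y_S(0)=(y_u(0))_{u\in S}$ is $O_P(1)$. Since the biases have bounded density, Markov's inequality gives
$$\#\{i:|y_{l,i}(0)|\le d_l^{-1/3}\}=O_P(d_l^{2/3}).\tag{9}$$

*Step 2: derivatives at the origin.* For a unit $u\in S$ in layer $j$, let $e_u$ be its coordinate vector. For $0\le l<j$, define the row vector
$$g_{u,l}=e_u^\top W_jI_{j-1}W_{j-1}\cdots I_{l+1}W_{l+1}\in\mathbb R^{d_l}.$$
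Let $J$ be the matrix with rows $g_{u,0}$, $u\in S$. We claim that
$$\|g_{u,l}\|_\infty=O_P\Big(\sqrt{(\log d_l)/d_l}\Big),\qquad JJ^\top\to2\,\mathrm{Id}\ \text{ in probability}.\tag{10}$$

Let $D_1,\dots,D_H$ be independent diagonal matrices of uniform random signs, and let $D_0=\mathrm{Id}$. Put $\widehat W_l=D_lW_lD_{l-1}$. Condition on all weights, biases and signs of the layers before $l$. Then $(D_lW_l,D_lb_l)$ has the law of $(W_l,b_l)$ and is independent of $D_l$. Moreover, $y_l(0)$ is $D_l$ times a function of this pair whose coordinates are almost surely nonzero. So $I_l$ is uniform and independent of the pair.

It follows that all the $\widehat W_l$ and $I_l$ are independent, with $\widehat W_l$ distributed as $W_l$. Replacing the $W_l$ by the $\widehat W_l$ turns $g_{u,l}$ into $\pm g_{u,l}D_l$, which does not affect (10). To prove (10), we may thus treat the patterns as fair bits independent of the weights.

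Put $x_{u,j}=e_u^\top$, and $x_{u,l}=g_{u,l}I_l$ for $1\le l<j$, so that $g_{u,l-1}=x_{u,l}W_l$. Let $\Sigma_l$ be the Gram matrix of the vectors $x_{u,l}$, over the units $u\in S$ in layers $\ge l$. We show by downward induction that $\Sigma_l\to\mathrm{Id}$ in probability. For $l=H$ the vectors are distinct coordinate vectors.

Given the $x_{u,l}$, the matrix with rows $g_{u,l-1}$ has independent columns with law $\mathcal N(0,2\Sigma_l/d_{l-1})$. The Gaussian tail bound gives the first part of (10) at level $l-1$. By Chebyshev's inequality, the Gram matrix of these rows tends to $2\,\mathrm{Id}$. For $l=1$, this is the second part of (10).

For $l\ge2$, the same inequality shows that the Gram matrix of the rows $g_{u,l-1}I_{l-1}$ tends to $\mathrm{Id}$. Their inner products with the coordinate vectors of the units of $S$ in layer $l-1$ tend to zero, by the bound on $\|g_{u,l-1}\|_\infty$. Hence $\Sigma_{l-1}\to\mathrm{Id}$, and (10) is proved.

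*Step 3: linearisation.* Put $\Delta_l(z)=\sigma(y_l(z))-I_ly_l(z)$. Unrolling the network gives, for $u\in S$ in layer $j$,
$$y_u(z)=y_u(0)+g_{u,0}\,z+\mathrm{err}_u(z),\qquad \mathrm{err}_u(z)=\sum_{l=1}^{j-1}g_{u,l}\,\Delta_l(z).$$

Fix $R>1$. By Step 1, $\|y_l(z)-y_l(0)\|_2=O_P(1)$ uniformly over $\|z\|\le R$. A coordinate of $\Delta_l(z)$ is nonzero only if its unit changes sign between $0$ and $z$. Its absolute value is then at most the change in that unit's pre-activation.

A unit that changes sign is either counted in (9) or has moved by more than $d_l^{-1/3}$. There are $O_P(d_l^{2/3})$ units of either kind. By Cauchy–Schwarz, $\|\Delta_l(z)\|_1=O_P(d_l^{1/3})$ uniformly over the ball. By (10), layer $l$ therefore contributes $O_P(d_l^{-1/6}\sqrt{\log d_l})$ to the error, and
$$\sup_{\|z\|\le R}\|\mathrm{err}(z)\|_2\to0\quad\text{in probability}.$$

*Step 4: solving the equations.* Given $\delta>0$, choose $R$ so that $\|y^*-y_S(0)\|\le R-1$ with probability at least $1-\delta$. With probability $1-o(1)$, we also have $JJ^\top\succeq\mathrm{Id}$ and $\|\mathrm{err}\|\le1$ on the closed ball of radius $R$.

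On these events, $z(\xi)=J^\top(JJ^\top)^{-1}\xi$ satisfies $Jz(\xi)=\xi$ and $\|z(\xi)\|\le\|\xi\|$. The continuous map
$$\xi\mapsto y^*-y_S(0)-\mathrm{err}(z(\xi))$$
sends the closed ball of radius $R$ in $\mathbb R^S$ into itself. By Brouwer's theorem it has a fixed point $\xi$, and then $y_S(z(\xi))=y^*$. Eventually $R<\sqrt{d_0}$. Since $\delta$ was arbitrary, the lemma follows. $\square$
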